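\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\V}{\mathcal V}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ord}{ord}

\begin{document}
\title{Minimal angle rigidity in the plane:\\ every closed-form solvable angle set is linearly solvable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The shape of a planar formation of $N$ agents has $2N-4$ degrees of freedom. Some sets of $2N-4$ independent signed angles determine it uniquely, while others allow flex ambiguity. We characterize the sets that determine it in closed form, that is, by rational functions of the sines and cosines of the angles. These are also the sets with exactly one complex realization for generic data. We prove that such a formula exists if and only if, after an invertible integer recombination of the angles, the shape can be found by solving a sequence of square linear systems. In that case every infinitesimally angle rigid configuration is globally angle rigid. No construction order or graph structure is assumed: the linear systems are produced by the minimal model program. We then derive a counting obstruction to closed forms and construct globally angle rigid formations from Laman graphs by inversion. For angle sets built by vertex additions, we also show that global angle rigidity at all generic real configurations implies a closed form. This last implication remains open in general.
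\end{abstract}

\section{Introduction}

In distance rigidity, a minimal set of constraints does not give uniqueness. Laman graphs are minimally rigid in the plane \cite{laman}, but a generic framework on four or more points is globally rigid only if every edge is redundant \cite{hendrickson}. Bearings behave in the opposite way. Their equations are linear, so a locally unique solution is globally unique \cite{whiteley,zhao}.

Signed angles, which need no common frame, show both kinds of behavior. Chen, Cao and Li \cite{ccl} exhibited a minimally angle rigid angularity with two realizations. They also proved that their Type-I vertex additions yield global angle rigidity with only $2N-4$ angles, and they asked for necessary and sufficient conditions. Further sufficient conditions have since been found. Triangular angularities lead to linear localization equations \cite{chen}. When the angles link all the edges of a graph, the problem reduces to bearing rigidity and is decided by Laman's condition \cite{hj}; see \cite{hjzs} for unsigned angles. General angle sets have been studied mainly for local rigidity \cite{dewar}, and solutions have been counted for particular camera networks \cite{ao}.

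These sufficient conditions for signed angles all rest on a visible linear structure. It is natural to ask whether a minimal angle set can instead have a single solution for a nonlinear reason. We show that it cannot, when solutions are counted over the complex numbers. For every set of $2N-4$ independent signed angles, the following are equivalent: there is one complex realization for generic data; the shape is a rational function of the sines and cosines of the angles; the shape is obtained from successive square linear systems after an integer recombination of the angles. The linear structure need not be visible in the positions of the agents, as a six-agent example will show.

These conditions imply real global angle rigidity at every infinitesimally angle rigid configuration. We prove the reverse implication only for angle sets built by vertex additions. In general we do not exclude an angle set whose additional solutions are always non-real or always have a reversed ray. Redundant angle sets are not treated.

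The proof regards angles as arguments of monomials on a half-dimensional subvariety of a complex torus. In that setting, our solution count is an intersection number studied by Mikhalkin \cite{mikhalkin}. That arguments generically determine a point of a general half-dimensional linear space is known \cite{np}, and our theorem is a converse. The closest classification we know is that of Esterov and Gusev \cite{eg}, who showed that sparse systems with one solution reduce to successive linear ones. It concerns equations with generic coefficients, which angle equations do not have. We use instead an inequality of Noether--Fano type \cite{ksc}, the minimal model program \cite{bchm}, and the characterization of toric varieties in \cite{bmsz}.

Section II defines the two notions of solvability, and Section III proves their equivalence. Section IV applies the result to planar formations.

\section{Angularity and its solvability}

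\subsection{Angularity}

We follow \cite{ccl}. An \emph{angularity} consists of a vertex set $\V=\{1,\dots,N\}$ with $N\ge3$, a set $\A$ of ordered triplets of distinct vertices, and distinct positions $z_1,\dots,z_N\in\C$. The signed angle of the triplet $a=(i,j,k)$ is
\begin{equation}
\theta_a=\arg\chi_a,\qquad \chi_a=\frac{z_k-z_j}{z_i-z_j}.
\end{equation}
The pairs $\{i,j\}$ and $\{j,k\}$ are the \emph{rays} of $a$. The angularity is \emph{globally angle rigid} if every configuration with the same angles on $\A$ has the same angles on all triplets. A configuration is \emph{generic} if its real coordinates are algebraically independent over $\mathbb Q$.

We remove translation, rotation and scaling by setting $z_1=0$ and $z_2=1$. Put $d=N-2$ and call $z=(z_3,\dots,z_N)\in\C^d$ the \emph{shape}. The angularity is \emph{infinitesimally angle rigid} if the real Jacobian of $z\mapsto(\theta_a)_{a\in\A}$ has rank $2d$. We call $\A$ \emph{minimal} if $|\A|=2d$ and this rank is attained somewhere, hence at every generic configuration. In Sections II and III, $\A$ is always minimal.

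\subsection{Closed-form solvability}

\begin{definition}
The set $\A$ is \emph{closed-form solvable} if, on some nonempty open set of shapes, $z_3,\dots,z_N$ are rational functions of $\cos\theta_a$ and $\sin\theta_a$, $a\in\A$.
\end{definition}

Let $K=\C(z)$ and $L=\C(z,\bar z)$. Thus $L$ is the field of complex-valued rational functions of the real coordinates, and $z,\bar z$ are $2d$ independent variables. Let $\Lambda\subset K^*$ be the multiplicative group generated by the $\chi_a$. For $\chi\in\Lambda$ put
\begin{equation}
s_\chi=\chi/\bar\chi=e^{2\mathrm i\arg\chi}.
\end{equation}
For $\Gamma\subset\Lambda$, write $s_\Gamma=\{s_\chi:\chi\in\Gamma\}$. By minimality the $2d$ functions $s_{\chi_a}$ are algebraically independent. Hence the $\chi_a$ form a basis of $\Lambda$, and
\begin{equation}
\delta(\A)=[L:\C(s_\Lambda)]
\end{equation}
is finite. It is the number of solutions of the angle equations for generic data when $z$ and $\bar z$ are treated as independent unknowns. We call it the number of \emph{complex realizations}.

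Form a graph whose nodes are the rays, with an arc from $\{i,j\}$ to $\{j,k\}$ for each $(i,j,k)\in\A$. A cycle in the underlying undirected graph would give a nontrivial monomial in the $\chi_a$ equal to $\pm1$, which is impossible. We therefore call this graph the \emph{ray forest}. If $\partial$ is its incidence matrix, then $\partial m$ lists the exponents of the factors $z_i-z_j$ in $\prod_a\chi_a^{m_a}$.

\begin{lemma}\label{lem:closed}
The set $\A$ is closed-form solvable if and only if $\delta(\A)=1$.
\end{lemma}
\begin{proof}
Put $t_a=e^{\mathrm i\theta_a}$, so that $s_{\chi_a}=t_a^2$. If $\delta=1$, then $z$ is rational in the $t_a^2$, which is a closed form.

Conversely, a closed form and its conjugate give $\C(s_\Lambda)\subset L\subset\C(t)$. The outer extension is Galois with group $\{\pm1\}^{2d}$, so $L$ is generated over $\C(s_\Lambda)$ by monomials $t^m$. Suppose $t^m\in L$, and put $\chi=\prod\chi_a^{m_a}$. Then $\chi/\bar\chi$ is a square in $L$. By unique factorization, $\partial m$ is even at every ray other than $\{1,2\}$. Its entries sum to zero, so all of them are even. The incidence matrix of a forest is injective modulo $2$. Thus $m$ is even and $t^m\in\C(s_\Lambda)$.
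\end{proof}

For a subgroup $\Gamma\subset\Lambda$, let $\tau(\Gamma)=\trdeg_\C\C(\Gamma)$. The field $\C(\Gamma,\bar\Gamma)$ has transcendence degree $2\tau(\Gamma)$ and contains $s_\Gamma$. Therefore
\begin{equation}\label{eq:count}
\rank\Gamma\le2\tau(\Gamma).
\end{equation}
This is the elementary half of the dimension formula in \cite{dry}.

\subsection{Linear solvability}

Changing the basis of $\Lambda$ replaces the measured angles by integer combinations that carry the same information.

\begin{definition}\label{def:linear}
The set $\A$ is \emph{linearly solvable} if $\Lambda$ has a basis that splits into column vectors $\Psi_1,\dots,\Psi_h$ of lengths $2n_1,\dots,2n_h$ satisfying identities
\begin{equation}\label{eq:affine}
C_k\Psi_k=c_k,\qquad k=1,\dots,h.
\end{equation}
Here $C_k$ is an $n_k\times2n_k$ matrix of rank $n_k$, and the entries of $C_k$ and $c_k$ lie in $\C(\Psi_1,\dots,\Psi_{k-1})$.
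\end{definition}

The arguments $\varphi_k$ of the entries of $\Psi_k$ are known from the measurements. Only their moduli $\rho_k$ are unknown. Once the earlier blocks have been found, the real and imaginary parts of
\begin{equation}\label{eq:real}
C_k\diag(e^{\mathrm i\varphi_k})\,\rho_k=c_k
\end{equation}
are $2n_k$ linear equations in $2n_k$ real unknowns. After the last block all $\chi_a$ are known, and the shape is read from
\begin{equation}\label{eq:shape}
z_k-z_j=\chi_{(i,j,k)}\,(z_i-z_j),\qquad (i,j,k)\in\A.
\end{equation}

\begin{lemma}\label{lem:linear}
If $\A$ is linearly solvable, then $\delta(\A)=1$. Outside a proper real algebraic set of shapes, each system (\ref{eq:real}) is nonsingular and (\ref{eq:shape}) has rank $d$.
\end{lemma}
\begin{proof}
Let $M_k$ be generated over $\C$ by the $s_\psi$ with $\psi$ in the first $k$ blocks. This field is stable under conjugation. Assume inductively that $M_{k-1}$ contains the first $k-1$ blocks, and put $S=\diag(s_\psi:\psi\in\Psi_k)$. Then $u=\bar\Psi_k$ solves the square system
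\begin{equation}\label{eq:square}
C_kSu=c_k,\qquad \bar C_ku=\bar c_k
\end{equation}
over $M_k$.

Consider the coordinatewise quotient $(v,u)\mapsto v/u$ on the $2n_k$-dimensional affine space $\{C_kv=c_k,\ \bar C_ku=\bar c_k\}$ over $M_{k-1}$. Its value at $(\Psi_k,\bar\Psi_k)$ has $2n_k$ coordinates that are algebraically independent over $M_{k-1}$. Hence its generic fiber is finite. That fiber is a nonempty open subset of the solution space of (\ref{eq:square}), so (\ref{eq:square}) is nonsingular. Thus $M_k$ contains $\Psi_k$. The substitution $u=\diag(e^{-\mathrm i\varphi_k})\rho_k$ turns (\ref{eq:square}) into (\ref{eq:real}) and its conjugate.

Finally, $\tau(\Lambda)=d$ by (\ref{eq:count}), so $z\mapsto(\chi_a)$ has a finite generic fiber. This fiber is open in the solution space of (\ref{eq:shape}), which therefore has rank $d$. Hence $z$ and $\bar z$ lie in $M_h=\C(s_\Lambda)$.
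\end{proof}

For example, suppose that the ray forest is connected. Then there are $2N-3$ rays. Dividing their vectors by one of them gives, up to signs, a basis of $\Lambda$. Together with $1$, this basis spans a space of dimension at most $N-1$, so it forms a single block. This is the bearing case of \cite{hj}.

\section{Closed-form and linear solvability}

We now prove the converse of Lemma \ref{lem:linear}. Until Theorem \ref{thm:main}, assume that $\delta(\A)=1$. We first cut $\Lambda$ into pieces that cannot be cut further, and then show that each piece is one block.

\subsection{Decomposition into steps}

\begin{definition}
A subgroup $\Gamma\subset\Lambda$ is \emph{tight} if it is a direct summand and $\rank\Gamma=2\tau(\Gamma)$. A \emph{step} is a pair $\Gamma'\subsetneq\Gamma$ of tight subgroups. It is \emph{indecomposable} if no tight subgroup lies strictly between them.
\end{definition}

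The trivial group and $\Lambda$ are tight. Fix a step and write $\Gamma=\Gamma'\times\Theta$. Then $\rank\Theta=2n$, where $n=\tau(\Gamma)-\tau(\Gamma')\ge1$. Inside an algebraic closure of $L$, let $\Omega$ be the algebraic closure of $\C(\Gamma',\bar\Gamma')$, and put $E=\Omega(\Theta)$. Working over $\Omega$ amounts to treating the earlier steps as known.

Extend conjugation on $L$ to an automorphism $\sigma$ of its algebraic closure. Then $\sigma\Omega=\Omega$ and $\sigma E=\Omega(\bar\Theta)$.

\begin{lemma}\label{lem:step}
Every step has the following properties.

(a) The fields $E$ and $\sigma E$ have transcendence degree $n$ and are linearly disjoint over $\Omega$. Their compositum is $\Omega(s_\Theta)$, a rational function field in $2n$ variables.

(b) The fields $\C(\Gamma)$ and $\Omega$ are linearly disjoint over $\C(\Gamma')$.

(c) If the step is indecomposable, then every subgroup $\Theta_0\subset\Theta$ with $0<\rank\Theta_0<2n$ satisfies
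\begin{equation}\label{eq:strict}
\rank\Theta_0<2\trdeg_\Omega\Omega(\Theta_0).
\end{equation}
\end{lemma}
\begin{proof}
Let $\Gamma_0$ be any tight subgroup, and let $F$ be the algebraic closure of $\C(\Gamma_0)$ in $K$. By tightness, the compositum $F\bar F$ of $F$ and its conjugate is algebraic over $\C(s_{\Gamma_0})$. Since $\Gamma_0$ is a direct summand, $L=\C(s_\Lambda)$ is purely transcendental over $\C(s_{\Gamma_0})$. Therefore
\begin{equation}\label{eq:fields}
F\bar F=\C(s_{\Gamma_0})=\C(\Gamma_0,\bar\Gamma_0).
\end{equation}
As $\C(z)$ and $\C(\bar z)$ are linearly disjoint over $\C$, the degree of the first field over the last is $[F:\C(\Gamma_0)]^2$. So $\C(\Gamma_0)$ is algebraically closed in $K$.

Applying (\ref{eq:fields}) to $\Gamma$ and $\Gamma'$ gives $E\cdot\sigma E=\Omega(s_\Theta)$, of transcendence degree $2n$. Each factor has transcendence degree at most $n$, so both have degree $n$ and they are algebraically independent. Since $\Omega$ is algebraically closed, they are linearly disjoint. This proves (a).

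By the first paragraph, $\C(\Gamma)$ is a regular extension of $\C(\Gamma')$. By (a), it is algebraically independent of $\Omega$ over $\C(\Gamma')$. These two facts give (b).

If (\ref{eq:strict}) fails, then (b) and (\ref{eq:count}) show that $\Gamma'\Theta_0$ attains equality in (\ref{eq:count}). Its saturation in $\Lambda$ has the same rank and the same $\tau$. It is therefore a tight subgroup strictly between $\Gamma'$ and $\Gamma$. This proves (c).
\end{proof}

\subsection{The boundary of a step}

Choose a smooth projective variety $X$ over $\Omega$ with function field $E$. Let $B$ be the reduced divisor formed by all zeros and poles of elements of $\Theta$. By resolution of singularities we may assume that $B$ has simple normal crossings. We call $(X,B)$ a \emph{model} of the step.

As an abstract field, $\Omega$ is isomorphic to $\C$, so the following results apply. We use the terminology of \cite{km} and abbreviate Kawamata log terminal to klt.

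\emph{Fact 1} \cite[Cor.~2.31]{km}. Let $V$ be smooth and let $\Delta$ be one half of a reduced simple normal crossing divisor. Then every exceptional divisor over $V$ has nonnegative discrepancy with respect to $(V,\Delta)$. In particular, the pair is klt.

\emph{Fact 2} \cite[Cor.~1.3.3]{bchm}. Let $(X,\Delta)$ be a projective $\mathbb Q$-factorial klt pair with $K_X+\Delta$ not pseudoeffective. Then there is a birational map $X\dashrightarrow Y$ that extracts no divisor, together with a Mori fiber space $Y\to Z$. Here $Y$ is projective and $\mathbb Q$-factorial, $(Y,\Delta_Y)$ is klt, the fibers are connected, $\dim Z<\dim Y$, the relative Picard number is one, and $-(K_Y+\Delta_Y)$ is relatively ample.

\emph{Fact 3} \cite[Thm.~1.2, Cor.~1.3]{bmsz}. Let $(G,\Delta)$ be a projective log canonical pair with $-(K_G+\Delta)$ nef. Suppose $\Delta=\sum\lambda_iS_i$, where $\lambda_i\ge0$ and the $S_i$ are effective integral divisors spanning a space of dimension $\varrho$ modulo algebraic equivalence. Then
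\[
\dim G+\varrho-\sum\lambda_i\ge0.
\]
If this number is less than one, then $G$ is toric.

The next lemma turns uniqueness of the solution into a statement about one model.

\begin{lemma}\label{lem:negative}
For every model of a step, $K_X+\frac12B$ is not pseudoeffective.
\end{lemma}
\begin{proof}
Suppose that it is. The same then holds for the conjugate $(X',B')$ of $(X,B)$ under $\sigma$. Put
\[
V=X\times X',\qquad \Delta=\tfrac12(B\times X'+X\times B').
\]
Then $K_V+\Delta$ is pseudoeffective.

Let $s_1,\dots,s_{2n}$ be the functions $s_\chi$ for a basis of $\Theta$. By Lemma \ref{lem:step}(a), they define a birational map from $V$ to $P=(\PP^1)^{2n}$. Choose a smooth projective $U$ with birational morphisms $\alpha:U\to V$ and $\beta:U\to P$ resolving it. Define all canonical divisors by the form $\bigwedge ds_i/s_i$. Then $K_P=-T$, where $T$ is the sum of the $4n$ divisors $s_i=0$ and $s_i=\infty$. Write
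\[
K_U=\alpha^*(K_V+\Delta)+\sum_Da(D)D.
\]
By Fact 1, $a(D)\ge0$ unless $D$ is the strict transform of a component of $\Delta$, in which case $a(D)=-\frac12$.

Along each component of $\Delta$, some $s_i$ has a zero or a pole. So $\beta$ maps its strict transform into $T$. Since $\beta$ is birational, each component of $T$ is the image of exactly one prime divisor. Hence
\[
\beta_*\alpha^*(K_V+\Delta)=-T-\sum_Da(D)\beta_*D\le-\tfrac12T.
\]
The left side is pseudoeffective, but the inequality gives it negative degree with respect to an ample class. This is a contradiction.
\end{proof}

\subsection{Indecomposable steps}

Independence of the angles forces $B$ to have many components, while Lemma \ref{lem:negative} limits their number on a Mori fiber. The two bounds meet exactly.

\begin{lemma}\label{lem:toric}
Let $(X,B)$ be a model of an indecomposable step. There is a birational map $X\dashrightarrow Y$, extracting no divisor, to a projective $\mathbb Q$-factorial toric variety of Picard number one. The image $B_Y$ of $B$ has exactly $2n+1$ components, and $-(K_Y+\frac12B_Y)$ is ample.
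\end{lemma}
\begin{proof}
Apply Fact 2 to $(X,\frac12B)$. Let $G$ be a general fiber of $Y\to Z$, of dimension $m\ge1$. Let $B_1,\dots,B_r$ be the components of $B_Y$ that dominate $Z$.

We first bound $r$ from above. Put $\Delta_G=\frac12\sum B_i|_G$. The pair $(G,\Delta_G)$ is klt, and $-(K_G+\Delta_G)$ is ample. For large and divisible $q$, take a general $H\in|-q(K_G+\Delta_G)|$. Then $(G,\Delta_G+H/q)$ is klt with numerically trivial log canonical divisor. Because the relative Picard number is one, $H$ and the $B_i|_G$ are numerically proportional. They are thus also proportional over $\mathbb Q$ modulo algebraic equivalence. Fact 3 gives $m+1-r/2-1/q\ge0$, so
\begin{equation}\label{eq:upper}
r\le2m+1.
\end{equation}

We next bound $r$ from below. All zeros and poles of elements of $\Theta$ on $Y$ lie in $B_Y$, since no divisor was extracted. Let $\Theta_0$ consist of the elements that have order zero along every $B_i$. They have no zeros or poles on $G$ and are constant there. Hence
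\[
\trdeg_\Omega\Omega(\Theta_0)\le n-m.
\]
In particular $\rank\Theta_0<2n$ and $r\ge1$. By (\ref{eq:strict}), $\rank\Theta_0\le2(n-m)$, and equality is possible only if $m=n$.

For a curve $C\subset G$ we have $B_i\cdot C>0$, and every $\chi\in\Theta$ satisfies $\sum_i\ord_{B_i}(\chi)\,(B_i\cdot C)=0$. Thus $\Theta/\Theta_0$ has rank at most $r-1$, and
\[
r-1\ge2n-\rank\Theta_0\ge2m.
\]
By (\ref{eq:upper}), equality holds throughout. So $m=n$, $G=Y$ and $r=2n+1$. For $(Y,\frac12B_Y)$, the number in Fact 3 is $n+1-(2n+1)/2=\frac12$. Hence $Y$ is toric.
\end{proof}

It remains to exclude weighted projective spaces and their quotients.

\begin{lemma}\label{lem:projective}
In Lemma \ref{lem:toric}, $Y=\PP^n$ and $B_Y$ consists of hyperplanes. Their equations $f_0,\dots,f_{2n}$ can be scaled so that the ratios $f_i/f_0$, $1\le i\le2n$, form a basis of $\Theta$.
\end{lemma}
\begin{proof}
The homogeneous coordinate ring of $Y$ is $\Omega[x_0,\dots,x_n]$, graded by the divisor class group, which has rank one \cite{cox}. The components of $B_Y$ are cut out by homogeneous polynomials $f_0,\dots,f_{2n}$. Measure degrees against an ample class, and order the degrees $a_j$ of $x_j$ and $b_i$ of $f_i$ so that
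\[
0<a_0\le\dots\le a_n,\qquad b_0\le\dots\le b_{2n}.
\]
Since $-K_Y$ has degree $\sum a_j$, ampleness gives
\begin{equation}\label{eq:degrees}
\sum b_i<2\sum a_j.
\end{equation}

Every $\chi\in\Theta$ is a constant times $\prod f_i^{v_i}$ with $\sum v_ib_i=0$. No nontrivial element of $\Theta$ is constant, by (\ref{eq:strict}). Comparing ranks, the exponent vectors of $\Theta$ have finite index among all such integer vectors. We deduce the following bound.

\smallskip
$(*)$ For any $l$ of the variables, $1\le l\le n$, at most $\max(1,2l-2)$ of the $f_i$ involve only those variables.
\smallskip

Indeed, suppose that $q\ge2$ of them do. The elements of $\Theta$ supported on these polynomials form a group of rank $q-1$. They are degree-zero functions of $l$ variables, so their transcendence degree is at most $l-1<n$. The group thus has rank less than $2n$, and (\ref{eq:strict}) gives $q-1<2(l-1)$.

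A polynomial of degree less than $a_j$ involves only $x_0,\dots,x_{j-1}$. So $(*)$ yields
\[
b_0\ge a_0,\quad b_1\ge a_1,\quad b_{2j-1}\ge b_{2j-2}\ge a_j\quad(2\le j\le n).
\]
Subtracting these bounds from (\ref{eq:degrees}) leaves
\begin{equation}\label{eq:small}
b_{2n}<a_0+a_1.
\end{equation}
Hence each monomial of each $f_i$ is a single variable or a power of $x_0$.

Group $x_1,\dots,x_n$ by divisor class, with group sizes $l_1,\dots,l_g$. By homogeneity, each $f_i$ involves only $x_0$ and the variables of one group. If $g\ge2$, then $(*)$ applies to each group together with $x_0$. It gives $2n+1\le\sum2l_j=2n$, which is false. So $x_1,\dots,x_n$ have a common class $\gamma$.

The ray generator belonging to $x_0$ is a primitive lattice vector. Some torus character therefore has order one along $x_0=0$. Its divisor shows that the class of $x_0$ is an integer multiple of $\gamma$. Since $0<a_0\le a_1$, that multiple is $\gamma$ itself. Thus the class group is $\mathbb Z\gamma$, every variable has class $\gamma$, and $Y=\PP^n$. By (\ref{eq:small}), every $f_i$ is linear.

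Finally, let $f=f_i/f_0$. By finite index, $f^q=c\chi$ for some $q\ge1$, $c\in\Omega^*$ and $\chi\in\Theta$. Then $(f/\sigma f)^q$ is a constant multiple of $s_\chi$. By Lemma \ref{lem:step}(a), $f/\sigma f$ lies in the rational function field $\Omega(s_\Theta)$, in which $s_\chi$ is a monomial. Its exponents must be divisible by $q$. So $\chi=\psi^q$ with $\psi\in\Theta$, and $f$ is a constant multiple of $\psi$. After rescaling, the ratios $f_i/f_0$ lie in $\Theta$. They generate it, because $\Theta$ contains no nontrivial constant.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
For a minimal angle set $\A$ on $N\ge3$ vertices, the following are equivalent:

1) $\A$ is closed-form solvable;

2) $\A$ has one complex realization, that is, $\delta(\A)=1$;

3) $\A$ is linearly solvable.

\noindent When they hold, every infinitesimally angle rigid angularity with angle set $\A$ is globally angle rigid.
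\end{theorem}
\begin{proof}
By Lemmas \ref{lem:closed} and \ref{lem:linear}, only the implication from 2) to 3) is needed for the equivalence. Choose a maximal chain of tight subgroups
\[
\{1\}=\Gamma_0\subsetneq\Gamma_1\subsetneq\dots\subsetneq\Gamma_h=\Lambda.
\]
For the $k$th step, Lemma \ref{lem:projective} gives a basis $\Psi_k$ of a complement of $\Gamma_{k-1}$ in $\Gamma_k$. Its $2n_k$ entries and $1$ span a space of dimension at most $n_k+1$ over $\Omega$. By Lemma \ref{lem:step}(b), the same holds over $\C(\Gamma_{k-1})$. We obtain $n_k$ independent affine relations over that field. Their linear parts are independent, since otherwise they would imply $1=0$. These are the identities (\ref{eq:affine}).

For the last assertion, let $\Phi$ send a shape to its angles. Since $\delta=1$, there is a dense open set $O$ of shapes on which $\Phi$ is injective and has full rank. Suppose that $\Phi$ has full rank at $z$, and that $\Phi(z')=\Phi(z)$ with $z'\ne z$. Choose disjoint open neighborhoods $U$ of $z$ and $U'$ of $z'$ such that $\Phi|_U$ is a diffeomorphism onto an open set containing $\Phi(U')$. The set $\Phi(U'\cap O)$ is open and nonempty, while $\Phi(U\cap O)$ is dense in $\Phi(U)$. They intersect, contradicting injectivity on $O$.
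\end{proof}

\begin{remark}
Each block constructed above obeys a Laman count. Among the $2n+1$ forms $f_i$, a proper subset of $q\ge2$ forms spanning dimension $l$ has $q\le2l-2$, by (\ref{eq:strict}). For the edge vectors of a connected subgraph on $l+1$ vertices, this is the strict form of Laman's inequality.
\end{remark}

\begin{remark}
The passage from 2) to 3) did not use the form of the functions $\chi_a$. It applies to every irreducible $d$-dimensional subvariety $F\subset(\C^*)^{2d}$ for which the quotient map $F\times\bar F\to(\C^*)^{2d}$ is birational. After a monomial change of coordinates, such a variety is generically a tower of affine linear spaces.
\end{remark}

\section{Application in planar formations}

\subsection{Formations built by vertex additions}

Call a minimal angle set \emph{sequential} if the vertices can be numbered so that each $v\ge3$ is the largest vertex of exactly two triplets. For such a triplet, $\chi_a$ is a M\"obius function of $z_v$. Its zero and pole form a \emph{base pair} in $\{z_1,\dots,z_{v-1},\infty\}$. The angle confines $z_v$ to an arc through that pair, with lines counted as circles.

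The Jacobian of the angles is block triangular, so minimality forces the two base pairs at $v$ to differ. In the terminology of \cite{ccl}, the addition of $v$ is of Type I if the pairs share a point and of Type II otherwise.

\begin{proposition}\label{prop:sequential}
For a sequential minimal angle set, the following are equivalent: closed-form solvability; global angle rigidity at every generic configuration; all additions being of Type I.
\end{proposition}
\begin{proof}
At a Type-I addition, replace the two ratios by their reciprocals where necessary so that they have the same pole. They then satisfy an affine relation over $\C(z_3,\dots,z_{v-1})$. By induction, this field is generated by the earlier ratios. So Type-I additions give linear solvability with all $n_k=1$. By Theorem \ref{thm:main}, the third condition implies the first, and the first implies the second.

Suppose now that $v$ is of Type II. Place the earlier vertices generically, so that the four base points are not on a circle. A M\"obius map sends the first pair to $0,\infty$ and the second to points $b,c$ that are not collinear with $0$. Infinitely many lines through $0$ have $b,c$ strictly on one side, and each is tangent to a circle through $b,c$. At most one of these tangencies occurs at $0$. We can therefore choose a tangency point that represents neither $\infty$ nor an earlier vertex. Put $v$ there, and put each later vertex where its two circles cross transversally.

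A small rotation of the line gives two transversal intersections near the tangency. Both positions of $v$ have the same two signed angles. By the implicit function theorem, the later vertices can follow either position while keeping their angles. We obtain two different infinitesimally angle rigid shapes with the same angles. This ambiguity persists on an open set, so it occurs at a generic configuration.
\end{proof}

\subsection{Formations obtained by inversion}

Definition \ref{def:linear} also covers formations that are neither sequential nor of bearing type. The following construction uses inversion, which also underlies the duality between cameras and points in one-dimensional vision \cite{ao}.

Let $\mathcal G$ be a Laman graph on $\V$. Suppose it has a vertex $o$ such that every edge not incident to $o$ contains a neighbor of $o$. Fix a neighbor $b$ of $o$, and let $\A$ consist of
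\begin{itemize}
\item $(b,o,v)$ for each neighbor $v\ne b$ of $o$;
\item one triplet $(o,u,v)$ for each edge $\{u,v\}$ not incident to $o$, labeled so that $v$ is a neighbor of $o$.
\end{itemize}

\begin{proposition}\label{prop:inversion}
This angle set is minimal and linearly solvable with one block. In particular, it is globally angle rigid at every generic configuration.
\end{proposition}
\begin{proof}
Put $\xi_o=0$ and $\xi_v=1/(z_v-z_o)$ for $v\ne o$. This is an invertible change of shape coordinates, and
\[
\chi_{(b,o,v)}=\frac{\xi_b-\xi_o}{\xi_v-\xi_o},\qquad
\chi_{(o,u,v)}=\frac{\xi_v-\xi_u}{\xi_v-\xi_o}.
\]
Thus $\Lambda$ is generated by the $2N-4$ ratios of the other edge vectors of $(\mathcal G,\xi)$ to $\xi_b-\xi_o$. The edge directions of a generic Laman framework have independent differentials \cite{whiteley}, so $\A$ is minimal. These ratios and $1$ span a space of dimension $N-1$, so they form one block.
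\end{proof}

For $\mathcal G=K_{3,3}$ with parts $\{1,2,3\}$ and $\{4,5,6\}$, we get the eight triplets
\[
(4,1,5),\quad(4,1,6),\quad(1,u,v)\ \ (u=2,3;\ v=4,5,6).
\]
Every vertex lies in at least three of them, so the set is not sequential. Its ray forest has three components, so the angles do not directly put all rays in a common frame. Nevertheless, one $8\times8$ system (\ref{eq:real}) determines all the ratios.

\subsection{Conditions on vertex subsets}

For $W\subset\V$ with $2\le|W|\le N-1$, define
\[
\varepsilon_W(i,j,k)=\mathbf 1[\{j,k\}\subset W]-\mathbf 1[\{i,j\}\subset W].
\]
Call $W$ \emph{neutral} if $\varepsilon_W$ vanishes on $\A$. Equivalently, no triplet has exactly one of its rays inside $W$.

The space of shapes is the complement in $\PP^d$ of the hyperplanes $z_i=z_j$. Blow up the subspaces on which the points of a set $W$ coincide, in order of increasing dimension. This gives a smooth projective variety $X$ whose boundary has simple normal crossings, with one component $D_W$ for each $W$ \cite{dp}. The divisor $D_W$ has discrepancy $|W|-2$ over $\PP^d$. The pullback of the hyperplane $z_i=z_j$ is $\sum_{W\ni i,j}D_W$. Hence $\ord_{D_W}\chi_a=\varepsilon_W(a)$. Thus $X$ is a model of the step $\{1\}\subset\Lambda$, and $B$ is the sum of the $D_W$ with $W$ not neutral.

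\begin{theorem}\label{thm:count}
Let $\A$ be minimal. Suppose that the pairs of vertices can be given real weights of total $2N-2$ such that, for all $W$ with $2\le|W|\le N-1$, the weight $w(W)$ of the pairs inside $W$ satisfies
\[
w(W)\le\begin{cases}2|W|-4&\text{if $W$ is neutral},\\ 2|W|-3&\text{otherwise}.\end{cases}
\]
Then $\A$ is not closed-form solvable.
\end{theorem}
\begin{proof}
The weighted sum of the hyperplanes $z_i=z_j$ has the degree of $-2K_{\PP^d}$. Therefore
\[
2K_X+B\equiv B+\sum_W\bigl(2|W|-4-w(W)\bigr)D_W.
\]
The right side is effective. Lemma \ref{lem:negative} then rules out $\delta(\A)=1$.
\end{proof}

The ambiguous example of \cite{ccl} has the triplets $(3,2,1)$, $(1,3,2)$, $(2,3,4)$ and $(1,4,2)$. It has no neutral set, so unit weights on the six pairs satisfy Theorem \ref{thm:count}.

When there is only one step, its linear forms correspond to vertex subsets.

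\begin{theorem}\label{thm:subsets}
Let $\A$ be minimal, and suppose that its only tight subgroups are $\{1\}$ and $\Lambda$.

1) If $\A$ is closed-form solvable, there are $2N-3$ vertex subsets $W_i$, birational coordinates $\xi\in\PP^d$ on the space of shapes, and linear forms $f_i$ such that
\[
\chi_a=\kappa_a\prod_i f_i(\xi)^{\varepsilon_{W_i}(a)},\qquad \kappa_a\in\C^*,\quad a\in\A.
\]
The exponent vectors form a basis of the lattice of integer vectors with sum zero.

2) If no neutral set contains a ray, then $\A$ is closed-form solvable if and only if its ray forest is connected.
\end{theorem}
\begin{proof}
Apply Lemmas \ref{lem:toric} and \ref{lem:projective} to the model above, with $\Omega=\C$. Every prime divisor of $Y=\PP^d$ comes from $X$, and the $2d+1$ hyperplanes come from divisors $D_{W_i}$. This gives 1).

For 2), a connected ray forest suffices by Section II. Conversely, assume a closed form and let $f$ be the ratio of the vectors of two rays. By hypothesis, $f$ has order zero along each neutral $D_W$. Its zeros and poles on $Y$ therefore lie in $B_Y$. By Lemma \ref{lem:projective}, $f$ is a constant multiple of an element of $\Lambda$. The difference of the two rays then lies in the image of $\partial$, so they belong to the same tree.
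\end{proof}

In the bearing case, the formula in 1) holds with the edges of the Laman graph as the sets $W_i$. In Proposition \ref{prop:inversion}, it holds with the edges not incident to $o$ and the sets $\V\setminus\{v\}$ for the neighbors $v$ of $o$.

\section{Conclusion}

For $2N-4$ independent signed angles in the plane, a closed-form solution, a unique complex realization and a solution by successive linear systems have been shown to be equivalent. Type-I vertex additions, bearing formations and inverted Laman formations are instances of this one mechanism. Two questions remain open. The first is whether global angle rigidity at every generic real configuration implies these conditions beyond the sequential case. The second is whether the linear systems can be found from $\A$ in polynomial time.

\end{document}
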